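# Compatibility Transfer: Minimax Rates for Learning from Imperfect Demonstrations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how well a learner can act after observing an expert, when all it knows is a possibly infinite class containing the reward. We state our results in terms of *reward compatibility*, introduced by Lazzati, Mutti and Metelli for Inverse Reinforcement Learning (IRL), which grades each reward by the suboptimality it assigns to a policy. We define a combinatorial parameter, the *compatibility dimension*. Consider a contextual bandit with a fixed number $k$ of actions, and $n$ demonstrations from an expert of suboptimality at most $\eta$. We prove that the minimax suboptimality, in the worst case over binary reward classes of dimension $d$, is
$$\widetilde\Theta\Big(\sqrt{\eta}+(d/n)^{1/k}\Big).$$
Both terms depart from the theory of finite classes, where the learner matches the expert and, when $\eta=0$, does so at rate $1/n$. We also prove that no algorithm attains the rate without knowing $\eta$. For real-valued rewards, the dimension characterizes learnability from optimal and from near-optimal experts. The latter characterization extends to continuous actions with Lipschitz rewards.

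**Keywords:** Learning from Demonstrations, Reward Compatibility, Sample Complexity, Combinatorial Dimensions

## 1 Introduction

In Apprenticeship Learning, a learner observes an expert and must then perform well under a reward that it never sees (Abbeel and Ng, 2004; Syed and Schapire, 2007). Often many actions are good and the expert picks among them arbitrarily, as when a question has many correct answers. It is then natural to assume that the *reward* lies in a known class $\mathcal R$, and to place no complexity restriction on the expert's policy.

Joshi et al. (2025) analyzed this problem for finite classes in contextual bandits. From $n$ demonstrations of an $\eta$-suboptimal expert, their learner has suboptimality $\eta+O\big(\sqrt{\eta\log|\mathcal R|/n}+\log|\mathcal R|/n\big)$. For infinite classes of binary rewards, Pour et al. (2026) bounded the sample complexity by a Littlestone-type dimension, and Hanneke et al. (2026) gave combinatorial characterizations of PAC learnability. To our knowledge, two questions remain open:

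> *If an infinite reward class is learnable, what can be guaranteed from $n$ demonstrations of an $\eta$-suboptimal expert? Which classes of real-valued rewards are learnable?*

We formulate them in the framework of Lazzati et al. (2025). Those authors show that the set of rewards making the expert exactly optimal is too costly to learn in large state spaces. They replace membership in that set by a grade, the *(non)compatibility* of a reward with the expert, and they classify rewards by comparing the grade with a threshold.

We grade both the expert and the learner in this way. We then look for a *transfer inequality*, which bounds the learner's grade by the expert's for every reward in the class. Our algorithm identifies neither the reward nor the expert's policy, and it accesses rewards only through threshold comparisons.

**Contributions.** Our results are the following.

- We define the *compatibility dimension* (Section 4). It can be finite even when the expert's grades cannot be estimated (Section 3).
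- We give an algorithm that satisfies a transfer inequality for every class of finite dimension and every expert (Theorem 4).
- We prove that the exponent $1/k$ and the term $\sqrt\eta$ are both necessary, and that adapting to an unknown $\eta$ is impossible (Theorems 8 and 9). This determines the worst-case minimax rate (Corollary 10).
- We characterize the learnable classes of real-valued rewards (Theorem 11).

The case of binary rewards with an always-correct expert falls within the scope of Hanneke et al. (2026). We claim no priority for the characterization in that case.

| Binary reward class | Optimal expert | $\eta$-suboptimal expert, $n\to\infty$ |
|---|---|---|
| Finite, of size $N$ (Joshi et al., 2025) | $O(\log N/n)$ | at most $\eta$ |
| Dimension $d$, upper bound (Theorem 4) | $\widetilde O\big((d/n)^{1/k}\big)$ | $O(\sqrt\eta)$ |
| Dimension $d$, worst-case lower bound (Theorems 8, 9) | $\Omega\big((d/n)^{1/k}\big)$ | $\Omega(\sqrt\eta)$ |

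*Table 1: Suboptimality of the learned policy. The number of actions $k$ is fixed.*

## 2 Preliminaries

**Notation.** We write $[n]=\{1,\dots,n\}$ and $y_{<i}=(y_1,\dots,y_{i-1})$. Asymptotic notation hides factors depending only on $k$, and a tilde also hides logarithmic factors. All distributions are discrete.

**Environment.** We consider horizon one, with a countable state space $\mathcal S$ and an unknown initial distribution $d_0$. Longer horizons are discussed in Section 7. Unless stated otherwise, the action space is $\mathcal A=\{0,\dots,k-1\}$ with $k\ge2$. A policy $\pi$ maps states to distributions over actions. The learner knows a class $\mathcal R\subseteq[0,1]^{\mathcal S\times\mathcal A}$.

**Reward compatibility.** The *gap* of action $a$ at state $s$ under reward $r$ is $c_r(s,a):=\max_{a'}r(s,a')-r(s,a)$. Following Lazzati et al. (2025), the *(non)compatibility* of $r$ with $\pi$ is the optimal value minus the value of $\pi$. We use this quantity together with its tail at a level $t$:
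$$\mathcal C_\pi(r):=\mathbb E[c_r(s,a)],\qquad \mathcal C^t_\pi(r):=\mathbb P\big(c_r(s,a)>t\big),\qquad s\sim d_0,\ a\sim\pi(\cdot|s).$$
For $t>0$ we have
$$\mathcal C_\pi(r)\le t+\mathcal C^t_\pi(r),\qquad \mathcal C^t_\pi(r)\le \mathcal C_\pi(r)/t. \tag{1}$$
If $r$ is *binary*, i.e., $\{0,1\}$-valued, then $\mathcal C_\pi(r)=\mathcal C^0_\pi(r)$.

**Learning problem.** An algorithm receives $n$ independent pairs $(s_i,y_i)$, with $s_i\sim d_0$ and $y_i\sim\pi^E(\cdot|s_i)$, and outputs a policy $\widehat\pi$. The expert's policy $\pi^E$ is arbitrary. The *minimax suboptimality* is
$$\mathcal E_n(\mathcal R,\eta):=\inf_{\text{algorithms}}\ \sup\Big\{\mathbb E\,\mathcal C_{\widehat\pi}(r)\ :\ d_0,\ \pi^E,\ r\in\mathcal R\text{ with }\mathcal C_{\pi^E}(r)\le\eta\Big\}.$$

## 3 Limitations of IRL Classification

In this section, we explain why the direct use of reward compatibility does not answer our questions.

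The IRL classification algorithms of Lazzati et al. (2025) compute an estimate $\widehat{\mathcal C}$ that is uniformly $\epsilon$-close to $\mathcal C_{\pi^E}$. Given such an estimate and $d_0$, a policy minimizing $\sup_r\big(\mathcal C_\pi(r)-\widehat{\mathcal C}(r)\big)$ is within $2\epsilon$ of the expert under every reward (Syed and Schapire, 2007; Rajaraman et al., 2021). However, such an estimate may be unavailable even when acting well is trivial.

Let $\mathcal S=\mathbb N^2$. For $g\subseteq\mathcal S$, let
$$r_g(s,a):=\mathbb 1\{a=1,\ \text{or}\ a=0\text{ and }s\notin g\},\qquad \mathcal R^\sharp:=\{r_g:g\subseteq\mathcal S\}.$$
Always playing action $1$ is optimal for every reward in $\mathcal R^\sharp$.

**Proposition 1.** *For every $n$ and every estimator $\widehat{\mathcal C}$, there are $d_0$ and $\pi^E$ such that $\mathbb E\sup_{r\in\mathcal R^\sharp}|\widehat{\mathcal C}(r)-\mathcal C_{\pi^E}(r)|\ge1/8$.*

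**Proof.** Let $d_0$ be uniform on $2n$ states. Let the expert play $y_s$ at state $s$, where the $y_s$ are independent fair bits. Then $\mathcal C_{\pi^E}(r_g)=d_0(g\cap\{y=0\})$.

The set $V$ of unobserved states has mass at least $1/2$. Flipping $y$ on $V$ gives an equally likely expert that produces the same data. One of the sets $V\cap\{y=0\}$ and $V\cap\{y=1\}$ has mass at least $1/4$. Taking it as $g$, the grades of $r_g$ under the two experts differ by at least $1/4$. Hence the two estimation errors average at least $1/8$. ∎

We therefore need a complexity measure that ignores any uncertainty the learner can avoid by its choice of action.

## 4 The Compatibility Dimension

In this section, we define such a measure and show that it limits every algorithm.

Fix thresholds $0\le U\le\Delta$. Action $a$ is *admissible* for $r$ at $s$ if $c_r(s,a)\le U$, and *bad* if $c_r(s,a)>\Delta$. No action is both. A *challenge* is a map $\beta:\mathcal A\to\mathcal A$. Intuitively, $\beta(a)$ is a demonstration after which $a$ may turn out to be bad.

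**Definition 2 (Compatibility dimension).** *A finite set $T\subseteq\mathcal S$ is shattered if there are challenges $(\beta_s)_{s\in T}$ with the following property. For every $a\in\mathcal A$ and every $y\in\prod_{s\in T}\beta_s(\mathcal A)$, there is a witness $r\in\mathcal R$ such that, at each $s\in T$:*

1. *$y_s$ is admissible for $r$;*
2. *if $y_s=\beta_s(a)$, then $a$ is bad for $r$.*

*The dimension $\dim_{U,\Delta}(\mathcal R)$ is the supremum of the sizes of shattered sets. For binary rewards, we write $\dim(\mathcal R):=\dim_{0,0}(\mathcal R)$.*

The witness may depend on $a$. This feature is the source of the exponent $1/k$.

**Example (one correct action).** Let $\mathcal R$ consist of the rewards $\mathbb 1\{a=h(s)\}$ for $h$ in a class $\mathcal H$. Shattering requires that each $\beta_s$ has no fixed point, so its image has at least two elements, and that $\mathcal H$ realizes every $y\in\prod_s\beta_s(\mathcal A)$. Every two-element set is the image of a map without fixed points. Thus $\dim(\mathcal R)$ is the Natarajan dimension of $\mathcal H$ (Natarajan, 1989).

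**Example (unions).** We have $\dim(\mathcal R^\sharp)=0$, because action $1$ is never bad. For $k=2$, the class obtained by swapping the two actions also has dimension $0$. Their union shatters every finite set, using $\beta_s(a)=1-a$.

**Proposition 3.** *Suppose that a set of $t+1$ states is shattered, with $t\le2n$. Consider an algorithm whose policies play only in a set $\mathcal A''\subseteq\mathcal A$. Then there are $d_0$, $\pi^E$ and $r\in\mathcal R$ such that*
$$\mathcal C^U_{\pi^E}(r)=0\qquad\text{and}\qquad \mathbb E\,\mathcal C^\Delta_{\widehat\pi}(r)\ge \frac{t}{4n|\mathcal A''|^2}.$$

**Proof.** Put mass $1/(2n)$ on each of $t$ shattered states, and the remaining mass on the last one. Independently, draw $a^\circ$ uniformly from $\mathcal A''$ and each $y_s$ uniformly from $\beta_s(\mathcal A'')$. Let the expert play $y$, and let $r$ be a witness for $(a^\circ,y)$.

Each of the $t$ states is unobserved with probability at least $1/2$. At an unobserved state $s$, the learner's action $a$ is independent of $(a^\circ,y_s)$. It is bad whenever $a^\circ=a$ and $y_s=\beta_s(a)$, which has probability at least $|\mathcal A''|^{-2}$. The bound holds on average over $(a^\circ,y)$, hence for some realization. ∎

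This section and the next use gaps only through the notions "admissible" and "bad". Their results therefore also apply to a finite subset $\mathcal A'$ of a larger action space, with gaps computed in the larger space. We denote the corresponding dimension by $\dim_{U,\Delta}(\mathcal R;\mathcal A')$.

## 5 Learning Compatible Policies

In this section, we present CoTra (Compatibility Transfer) and prove its guarantee.

### 5.1 Algorithm

The algorithm takes the thresholds $U,\Delta$ and a tolerance $\lambda\in(0,1/3]$.

Fix a sequence of states $\mathbf s=(s_1,\dots,s_n)$. A *sequential rule* $\varphi$ specifies a distribution $\varphi_i(\cdot|y_{<i})$ over actions for every $i\in[n]$ and every $y_{<i}\in\mathcal A^{i-1}$. Its score is
$$\Phi_{\mathbf s}(\varphi):=\max_{r\in\mathcal R,\ y\in\mathcal A^n}\ \sum_{i=1}^n\Big[\sum_{a}\varphi_i(a|y_{<i})\,\mathbb 1\{c_r(s_i,a)>\Delta\}-\frac{3k}{\lambda}\,\mathbb 1\{c_r(s_i,y_i)>U\}\Big].$$
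No reward is discarded for disagreeing with the demonstrations. Each one is penalized in proportion to its empirical (non)compatibility with them.

A reward enters the score only through finitely many indicators, so minimizing $\Phi_{\mathbf s}$ is a finite linear program. Fix a minimizer $\varphi^{\mathbf s}$ for every $\mathbf s$.

> **Algorithm 1: CoTra**
>
> **Data:** demonstrations $(s_1,y_1),\dots,(s_n,y_n)$.
>
> 1. For a state $s$ and $i\in[n]$, let $\mathbf s^{i\leftarrow s}$ be $(s_1,\dots,s_n)$ with $s_i$ replaced by $s$.
> 2. Return the policy $\widehat\pi(\cdot|s):=\frac1n\sum_{i=1}^n\varphi_i^{\mathbf s^{i\leftarrow s}}(\cdot|y_{<i})$.

### 5.2 Sample Complexity

**Theorem 4 (Transfer inequality).** *Let $\dim_{U,\Delta}(\mathcal R)\le d$ for an integer $d\ge1$, let $n\ge2$, and set*
$$L:=k^2d\ln^2(k^2n+1),\qquad \epsilon_n:=26\,k^{k+2}\log_2(n)\,(L/n)^{1/k}.$$
*For every $\lambda\in(0,1/3]$, every $d_0$, every $\pi^E$ and every $r\in\mathcal R$, the output of CoTra satisfies*
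$$\mathbb E\,\mathcal C^\Delta_{\widehat\pi}(r)\ \le\ \frac{3k}{\lambda}\,\mathcal C^U_{\pi^E}(r)+k\lambda+\epsilon_n .$$

The theorem assumes no relation between the expert and the class. The tolerance $\lambda$ trades accuracy on rewards that fit the expert against robustness on rewards that fit only approximately. If the expert is always admissible, then $\widetilde O(d/\epsilon^k)$ demonstrations bring the left-hand side below $\epsilon$.

The proof uses three lemmas. The first compresses $k$-tuples of rewards. The second turns this into a compression of single rewards. The third shows that a compressed object says little about the next demonstration.

Fix $\mathbf s\in\mathcal S^n$ and a challenge $\beta$, and let $B:=\beta(\mathcal A)$. A *test* is a pair $(a,b)\in\mathcal A\times B$. A reward $r$ *passes* $(a,b)$ at position $i$ if

- $b$ is admissible for $r$ at $s_i$, and
- in case $b=\beta(a)$, the action $a$ is bad for $r$ at $s_i$.

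Otherwise $r$ *fails* the test. A tuple $\mathbf r=(r_a)_{a\in\mathcal A}\in\mathcal R^{\mathcal A}$ passes $(a,b)$ at $i$ if its component $r_a$ does.

**Lemma 5 (Certificates).** *There is a set $\mathcal F\subseteq(\mathcal A\times B)^n$ with $\ln|\mathcal F|\le L$ and the following property. Every tuple $\mathbf r$ has a certificate $f\in\mathcal F$, meaning that $\mathbf r$ fails $f_i$ at $i$ for all $i\in[n]$.*

**Proof.** Let $m=k|B|\in[2,k^2]$ be the number of tests. Fix $a\in B$. No tuple passes both $(a,a)$ and $(a,\beta(a))$ at the same state, since $a$ would be both admissible and bad for $r_a$. In particular, every tuple fails some test at every position.

Say that $V\subseteq\mathcal R^{\mathcal A}$ *frees* $I\subseteq[n]$ if, for every choice of tests $(t_i)_{i\in I}$, some tuple in $V$ passes $t_i$ at $i$ for all $i\in I$. The empty set is freed exactly when $V\neq\emptyset$.

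If $I$ is freed, the states $(s_i)_{i\in I}$ are distinct, by the first paragraph. They are also shattered with $\beta_s=\beta$, as one sees by choosing $t_i=(a,y_i)$ for each $a\in\mathcal A$ and $y\in B^I$. Hence $|I|\le d$.

Let $N_i(V)$ count the subsets of $\{i,\dots,n\}$ freed by $V$. Then $N_1(\mathcal R^{\mathcal A})\le(n+1)^d$. Let $V_t$ contain the tuples of $V$ that pass $t$ at $i$, and let $N'$ count the subsets of $\{i+1,\dots,n\}$ freed by every $V_t$. We have $N_i(V)=N_{i+1}(V)+N'$. A set freed by some $V_t$ is also freed by $V$, so
$$\sum_tN_{i+1}(V_t)\le(m-1)N_{i+1}(V)+N'\le(m-1)N_i(V).$$
We can therefore fix a test $t=t(i,V)$ with $N_{i+1}(V_t)\le(1-1/m)N_i(V)$.

Given $\mathbf r$, start from $V=\mathcal R^{\mathcal A}$ and process $i=1,\dots,n$ as follows.

- If $\mathbf r$ fails $t(i,V)$ at $i$, set $f_i=t(i,V)$.
- Otherwise, call $i$ *exceptional*, let $f_i$ be any test that $\mathbf r$ fails at $i$, and replace $V$ by $V_{t(i,V)}$.

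The tuple $\mathbf r$ always remains in $V$, so the count $N_i(V)$ stays at least $1$. The count never increases, and it shrinks by a factor $1-1/m$ at each exceptional position. There are thus at most $md\ln(n+1)$ exceptional positions.

The pairs $(i,f_i)$ at these positions determine the whole run, and hence $f$. The number of possible outputs is at most $(mn+1)^{md\ln(n+1)}\le e^L$. ∎

Fix one certificate for each tuple. At each position, a certificate speaks about only one component of its tuple, and we do not control which one. The next lemma removes this difficulty.

**Lemma 6 (Splitting).** *Let $\mu$ be a distribution on $\mathcal R$, and let $(M_a)_{a\in\mathcal A}$ be positive integers. There are a partition $(I_a)_{a\in\mathcal A}$ of $[n]$, with empty parts allowed, and maps $Z_a$ that send each reward to a list of $K_a:=\prod_{a'\ne a}M_{a'}$ elements of $\mathcal F$, such that:*

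1. *if $f$ appears in $Z_a(r)$ and $f_i=(a,b)$, then $r$ fails $(a,b)$ at $i$;*
2. *with $u_{a,i}:=\mu\{r:\text{no }f\text{ in }Z_a(r)\text{ has }f_i\in\{a\}\times B\}$, we have*
$$\sum_a\sum_{i\in I_a}M_au_{a,i}\le kn.$$

**Proof.** For each action $a$, draw $M_a$ *auxiliary rewards* from $\mu$, all independently. Consider the $K_a$ tuples that have $r$ in component $a$ and an auxiliary reward of $a'$ in each other component $a'$. Let $Z_a(r)$ list their certificates. Property 1 holds by construction.

Call $r$ *$a$-covered at $i$* if some $f$ in $Z_a(r)$ has $f_i\in\{a\}\times B$. We claim that, for every $i$, there is an action $a$ all of whose auxiliary rewards are $a$-covered at $i$. Suppose not. Pick for each $a$ an auxiliary reward that is not $a$-covered at $i$, and form their tuple. Its certificate has $f_i=(a,b)$ for some $a$ and $b$. Then the reward picked for this $a$ is $a$-covered at $i$, a contradiction.

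The map $Z_a$, and hence $u_{a,i}$, depends only on the auxiliary rewards of the other actions. Conditionally on these, all auxiliary rewards of $a$ are $a$-covered at $i$ with probability $(1-u_{a,i})^{M_a}\le e^{-M_au_{a,i}}$. By the claim and a union bound,
$$\mathbb P\big(\min_aM_au_{a,i}>x\big)\le ke^{-x}\qquad\text{for all }x\ge0.$$
Thus $\mathbb E\sum_i\min_aM_au_{a,i}\le kn$. Fix auxiliary rewards for which this sum is at most $kn$, and put each $i$ in the set $I_a$ of a minimizing action. ∎

**Lemma 7 (Information).** *Let $y\in\mathcal A^n$ and $Z$ be jointly distributed, with $Z$ taking at most $e^\Lambda$ values. Let $p_i(b):=\mathbb P(y_i=b\,|\,y_{<i})$. For each $i$, let the event $E_i$ and the action $b_i$ be determined by $(Z,y_{<i})$. Then the sums*
$$P:=\sum_i\mathbb P(E_i,\ y_i=b_i),\qquad Q:=\sum_i\mathbb E\big[\mathbb 1_{E_i}\,p_i(b_i)\big]$$
*satisfy $P\le2Q+2\Lambda$ and $Q\le2P+2\Lambda$.*

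**Proof.** Let $p_i^Z(b):=\mathbb P(y_i=b\,|\,y_{<i},Z)$, so that $P=\sum_i\mathbb E[\mathbb 1_{E_i}p_i^Z(b_i)]$. The squared Hellinger distance is at most the Kullback–Leibler divergence. Together with the chain rule for mutual information, this gives
$$\sum_i\mathbb E\sum_b\Big(\sqrt{p_i^Z(b)}-\sqrt{p_i(b)}\Big)^2\le\sum_iI(Z;y_i\,|\,y_{<i})=I(Z;y)\le\Lambda .$$
Both claims now follow from $v\le2w+2(\sqrt v-\sqrt w)^2$, valid for all $v,w\ge0$. ∎

**Proof of Theorem 4.** If $n<2^kL$, then $\epsilon_n>1$ and there is nothing to prove. Otherwise, let $M=2^J$ be the largest power of two with $M^k\le n/L$. Then
$$1\le J\le\frac{\log_2n}{k},\qquad LM^{k-1}\le\frac nM,\qquad \frac1M\le2\Big(\frac Ln\Big)^{1/k}. \tag{2}$$

*Step 1: reduction to a prior.* We will show that, for every $\mathbf s$,
$$\min_\varphi\Phi_{\mathbf s}(\varphi)\le n(k\lambda+\epsilon_n). \tag{3}$$
This suffices. If $s\sim d_0$ is independent of the data, then $(\mathbf s^{i\leftarrow s},y_{<i})$ has the same law as $(\mathbf s,y_{<i})$. Therefore
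$$\mathbb E\,\mathcal C^\Delta_{\widehat\pi}(r)=\frac1n\,\mathbb E\sum_{i,a}\varphi^{\mathbf s}_i(a|y_{<i})\mathbb 1\{c_r(s_i,a)>\Delta\}\le k\lambda+\epsilon_n+\frac{3k}\lambda\,\mathcal C^U_{\pi^E}(r).$$

By von Neumann's minimax theorem, it is enough to prove (3) on average over an arbitrary finitely supported prior on $(r,y)$, using a rule that knows the prior. Fix such a prior, and define the events
$$\mathrm{Bad}_i(a):=\{c_r(s_i,a)>\Delta\},\qquad \mathrm{Off}_i:=\{c_r(s_i,y_i)>U\}.$$
At position $i$, the best rule plays a bad action with conditional probability $\rho_i:=\min_a\mathbb P(\mathrm{Bad}_i(a)\,|\,y_{<i})$. Our goal is thus
$$\sum_i\mathbb E\rho_i\le n(k\lambda+\epsilon_n)+\frac{3k}\lambda\sum_i\mathbb P(\mathrm{Off}_i). \tag{4}$$

*Step 2: types of positions.* Let $p_i$ be as in Lemma 7. Let $\beta_i(a)$ be an action $b$ maximizing $\mathbb P(y_i=b,\ \mathrm{Bad}_i(a)\,|\,y_{<i})$. Then
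$$\rho_i\le k\,\mathbb P\big(y_i=\beta_i(a),\ \mathrm{Bad}_i(a)\,\big|\,y_{<i}\big)\qquad\text{for every }a. \tag{5}$$
Let $q_i:=\min_ap_i(\beta_i(a))$, and let $a_i^\circ$ attain this minimum. By (5), $\rho_i\le kq_i$. Positions with $q_i\le\max\{\lambda,1/M\}$ therefore contribute at most $kn(\lambda+1/M)$ to the left-hand side of (4).

Every other position receives the *type* $(\beta_i,a_i^\circ,q)$, where $q\in\{1,\frac12,\dots,\frac2M\}$ satisfies $q/2<q_i\le q$. There are at most $k^{k+1}J$ types.

Fix a type $(\beta,a^\circ,q)$, and let $G_i$ be the event that position $i$ has this type. This event is determined by $y_{<i}$. On $G_i$,
$$p_i(b)>\max\{q/2,\lambda\}\ \text{ for all }b\in B=\beta(\mathcal A),\qquad p_i(\beta(a^\circ))\le q. \tag{6}$$

*Step 3: the contribution of one type.* Apply Lemma 6 to this $\beta$ and to the prior law of $r$, with $M_{a^\circ}=qM$ and $M_a=M$ for $a\neq a^\circ$. The variable $Z_a(r)$ takes at most $e^{\Lambda_a}$ values, where
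$$\Lambda_{a^\circ}=LM^{k-1},\qquad \Lambda_a=qLM^{k-1}\quad(a\ne a^\circ).$$

Fix an action $a$. We bound
$$T_a:=\sum_{i\in I_a}\mathbb P\big(G_i,\ y_i=\beta(a),\ \mathrm{Bad}_i(a)\big)\qquad\text{in terms of}\qquad W_a:=\sum_{i\in I_a}\mathbb P(G_i\cap\mathrm{Off}_i).$$
Define two events, both determined by $Z_a(r)$:

- $Y_i$ is the event that no $f$ in $Z_a(r)$ has $f_i\in\{a\}\times B$. Its probability is $u_{a,i}$.
- $X_i$ is the event that some $f$ in $Z_a(r)$ has $f_i=(a,b)$ with $b\ne\beta(a)$. On $X_i$, let $b_i$ be the smallest such $b$. By Lemma 6, $b_i$ is not admissible for $r$ at $s_i$.

Suppose that $y_i=\beta(a)$, that $\mathrm{Bad}_i(a)$ holds and that $\mathrm{Off}_i$ does not. Then $r$ passes $(a,\beta(a))$ at $i$, so no $f$ in $Z_a(r)$ has $f_i=(a,\beta(a))$. Hence $X_i\cup Y_i$ holds. This shows that
$$T_a\le W_a+\sum_{i\in I_a}\mathbb P\big(G_i\cap(X_i\cup Y_i),\ y_i=\beta(a)\big). \tag{7}$$

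On $X_i$, the equality $y_i=b_i$ implies $\mathrm{Off}_i$. Apply the second inequality of Lemma 7 to $Z_a(r)$, with $E_i=G_i\cap X_i$ for $i\in I_a$ and $E_i=\emptyset$ otherwise. By (6),
$$\sum_{i\in I_a}\mathbb P(G_i\cap X_i)\le\frac{2W_a+2\Lambda_a}{\max\{q/2,\lambda\}}. \tag{8}$$

If $a\neq a^\circ$, drop the condition $y_i=\beta(a)$ in (7) and use (8):
$$T_a\le\sum_{i\in I_a}u_{a,i}+\Big(1+\frac2\lambda\Big)W_a+4LM^{k-1}.$$

If $a=a^\circ$, apply the first inequality of Lemma 7 to the sum in (7), with the constant action $\beta(a^\circ)$. Using (6) and then (8),
$$T_a\le W_a+2q\Big(\sum_{i\in I_a}u_{a,i}+\frac{4W_a+4\Lambda_a}{q}\Big)+2\Lambda_a=2q\sum_{i\in I_a}u_{a,i}+9W_a+10LM^{k-1}.$$

Since $\lambda\le1/3$, in both cases
$$T_a\le\frac2M\sum_{i\in I_a}M_au_{a,i}+\frac3\lambda W_a+10LM^{k-1}.$$
For $i\in I_a$, use (5) with action $a$. Summing over $a$, and using Lemma 6 and (2), we obtain
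$$\sum_i\mathbb E[\mathbb 1_{G_i}\rho_i]\le k\sum_aT_a\le\frac{12k^2n}{M}+\frac{3k}\lambda\sum_i\mathbb P(G_i\cap\mathrm{Off}_i).$$

*Step 4: summing over types.* For each $i$, the events $G_i$ of different types are disjoint. Hence
$$\sum_i\mathbb E\rho_i\le kn\lambda+\frac{13k^{k+3}Jn}{M}+\frac{3k}\lambda\sum_i\mathbb P(\mathrm{Off}_i).$$
By (2), the middle term is at most $n\epsilon_n$. This proves (4). ∎

## 6 Minimax Rates and Learnability

In this section, we show that Theorem 4 is tight and derive the characterization of learnability.

### 6.1 The Exponent $1/k$

**Theorem 8.** *For all $k\ge2$ and $d\ge1$, there is a binary class $\mathcal R^{\rm grid}$ of dimension $d$ such that, for every $n\ge d$,*
$$\mathcal E_n(\mathcal R^{\rm grid},0)\ge\frac1{12k}\Big(\frac dn\Big)^{1/k}.$$

**Proof.** States are triples $(m,x,t)$ with $m\ge1$, $x\in[m]^{\mathcal A}$ and $t\in[d]$. The *slab* $\mathcal S_{m,a,j}$ contains the states with first entry $m$ and $x_a=j$. For every action $a$ and every subset $g$ of a slab $\mathcal S_{m,a,j}$, the class contains the reward $r_{a,g}$ that equals $0$ on $g\times\{a\}$ and $1$ elsewhere.

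*Dimension.* Let $T$ be shattered. For each $a$, the choice $y_s=\beta_s(a)$ gives a witness for which $a$ is bad on all of $T$. So $T$ lies in a slab of direction $a$. As this holds for every $a$, all states of $T$ share $m$ and $x$, and $|T|\le d$.

Conversely, the $d$ states with given $m$ and $x$ are shattered by any $\beta$ without fixed points. The witness for $(a,y)$ is $r_{a,g}$ with $g=\{s:y_s=\beta(a)\}$.

*Lower bound.* Let $m=\lceil(2n/d)^{1/k}\rceil$, and let $d_0$ be uniform on the $dm^k\ge2n$ states with first entry $m$. Draw independent fair bits $y_s$, and draw $(a^\circ,j)$ uniformly from $\mathcal A\times[m]$, independently of $y$. The expert plays $y$. The reward is $r_{a^\circ,g}$ with $g=\{s\in\mathcal S_{m,a^\circ,j}:y_s\ne a^\circ\}$, so the expert is optimal.

A fresh state $s=(m,x,t)$ is unobserved with probability at least $1/2$. In that case, the learner's action $a$ is independent of $(a^\circ,j,y_s)$. It is bad when $a^\circ=a$, $j=x_a$ and $y_s\neq a$, which has probability at least $1/(2km)$. The average suboptimality is thus at least $1/(4km)$. We conclude by $m\le2(2n/d)^{1/k}\le3(n/d)^{1/k}$. ∎

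### 6.2 The Price of a Suboptimal Expert

**Theorem 9.** *For every $k\ge2$, there is a binary class $\mathcal R^{\rm block}$ of dimension at most $1$ such that the following holds for all $n$, all $\eta\in(0,1]$ and all $\alpha\in(0,1/4]$. Suppose that an algorithm guarantees $\mathbb E\,\mathcal C_{\widehat\pi}(r)\le\alpha$ whenever $\mathcal C_{\pi^E}(r)=0$. Then there is an instance with $\mathcal C_{\pi^E}(r)\le\eta$ on which*
$$\mathbb E\,\mathcal C_{\widehat\pi}(r)\ge\frac{\eta}{4\eta+16\alpha}.$$
*In particular, $\mathcal E_n(\mathcal R^{\rm block},\eta)\ge\sqrt\eta/8$ for every $n$.*

The theorem shows that the slope $1/\lambda$ in Theorem 4 is unavoidable. It also rules out adaptation. On this class, an algorithm that achieves accuracy $\alpha$ with optimal experts has suboptimality at least $1/20$ with some $\alpha$-suboptimal expert.

**Proof.** Let $\mathcal S=\mathbb N^2$, and call $\{j\}\times\mathbb N$ *block $j$*. The class consists of $\mathcal R^\sharp$ from Section 3 and the rewards
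$$r^{(j)}(s,a):=\mathbb 1\{a=0,\ \text{or}\ a=1\text{ and }s\notin\text{block }j\},\qquad j\in\mathbb N.$$

*Dimension.* Let $T$ be shattered. Wherever action $1$ is bad, only action $0$ is admissible, and vice versa. So $\beta_s(1)=0$ and $\beta_s(0)=1$ for all $s\in T$. The witness for $a=1$ and $y\equiv0$ shows that $T$ lies in one block. If $|T|\ge2$, take $a=1$ and a vector $y$ containing both a $0$ and a $1$. Its witness would make action $1$ bad at one state of the block and admissible at another. No reward in the class does this.

*Lower bound.* Let $q=4\alpha$ and $m=\lceil q/\eta\rceil$. Let $d_0$ be uniform on $[m]\times[K]$. Let $D$ be the event that the $n$ demonstration states and a fresh test state are all distinct. Take $K$ large enough that $\mathbb P(D)\ge1/2$. We compare two experiments.

- (a) Draw independent $y_s\sim\mathrm{Bernoulli}(q)$. The expert plays $y$ deterministically, and the reward is $r_g$ with $g=\{y=1\}$. This expert is optimal.
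- (b) At every state, the expert plays $1$ with probability $q$ and $0$ otherwise. Then $\mathcal C_{\pi^E}(r^{(j)})=q/m\le\eta$ for all $j\in[m]$.

Given $D$, the data and the test state have the same law in both experiments. Let $x$ be the conditional probability, given $D$, that the learner plays $1$ at the test state $s$.

In (a), the learner errs if $y_s=1$ and it does not play $1$. Given $D$, these two events are independent. Hence $\alpha\ge q(1-x)/2$, that is, $x\ge1/2$.

In (b), playing $1$ in block $j$ is bad for $r^{(j)}$. Hence $\sum_{j\in[m]}\mathbb E\,\mathcal C_{\widehat\pi}(r^{(j)})\ge x/2\ge1/4$. Some term of this sum is at least $1/(4m)\ge\eta/(4\eta+16\alpha)$.

For the last claim, suppose that an algorithm guarantees $\alpha=\sqrt\eta/8$ whenever $\mathcal C_{\pi^E}(r)\le\eta$. The first part gives such an instance with suboptimality at least $\eta/(4\eta+2\sqrt\eta)\ge\sqrt\eta/6>\alpha$, a contradiction. ∎

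**Corollary 10 (Minimax rate).** *Let $k\ge2$, $d\ge1$, $n\ge\max\{d,2\}$ and $\eta\in[0,1]$. Then*
$$\max\Big\{\frac{\sqrt\eta}8,\ \frac1{12k}\Big(\frac dn\Big)^{1/k}\Big\}\ \le\ \sup_{\mathcal R}\ \mathcal E_n(\mathcal R,\eta)\ \le\ 4k\sqrt\eta+\epsilon_n,$$
*where the supremum is over binary classes with $k$ actions and dimension at most $d$.*

**Proof.** The lower bound combines Theorems 8 and 9. For the upper bound, use Theorem 4 with $U=\Delta=0$. If $0<\eta\le1/27$, take $\lambda=\sqrt{3\eta}$. If $\eta=0$, let $\lambda\to0$. If $\eta>1/27$, the bound exceeds $1$. ∎

### 6.3 Real-Valued Rewards and Continuous Actions

We call $\mathcal R$ *learnable from optimal experts* if $\inf_n\mathcal E_n(\mathcal R,0)=0$. We call it *learnable from near-optimal experts* if $\inf_{n,\ \eta>0}\mathcal E_n(\mathcal R,\eta)=0$.

**Theorem 11 (Learnability).**

1. *Let $\mathcal A$ be finite. Then $\mathcal R$ is learnable from optimal experts if and only if $\dim_{0,\Delta}(\mathcal R)<\infty$ for every $\Delta\in(0,1)$.*
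2. *Let $\mathcal A$ be a compact metric space, and let every $r(s,\cdot)$ be $1$-Lipschitz. Then $\mathcal R$ is learnable from near-optimal experts if and only if, for every $\Delta\in(0,1)$, there are $U\in(0,\Delta/2]$ and a finite $(U/2)$-net $\mathcal A'$ of $\mathcal A$ with $\dim_{U,\Delta}(\mathcal R;\mathcal A')<\infty$.*

The second part covers finite action spaces through the discrete metric, for which $\mathcal A'=\mathcal A$. For continuous actions, grading is essential: rounding an optimal action generally destroys its optimality, but it changes its gap only slightly.

**Proof.** *Part 1.* If all the dimensions are finite, Theorem 4 and (1) give $\mathcal E_n(\mathcal R,0)\le\Delta+k\lambda+\epsilon_n$, which can be made arbitrarily small. If $\dim_{0,\Delta}(\mathcal R)=\infty$, Proposition 3 with $t=2n$ gives $\mathcal E_n(\mathcal R,0)\ge\Delta/(2k^2)$ for every $n$. Here we use that subsets of shattered sets are shattered.

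*Part 2, sufficiency.* Fix $\Delta$ and the corresponding $U$ and $\mathcal A'$, and let $k=|\mathcal A'|$. Round each demonstration to a nearest point of $\mathcal A'$. A rounded action has gap above $U$ only if the original has gap above $U/2$. By (1), this has probability at most $2\eta/U$. Running CoTra on $\mathcal A'$ gives
$$\mathcal E_n(\mathcal R,\eta)\le\Delta+k\lambda+\frac{6k\eta}{\lambda U}+\epsilon_n .$$
If $k=1$, playing the only action of $\mathcal A'$ gives the bound $\Delta+2\eta/U$ instead. We conclude by choosing $\Delta$, then $\lambda$, and then $\eta$ and $n$.

*Part 2, necessity.* Suppose that the condition fails at $\Delta$. Let $N<\infty$ be the largest size of a subset of $\mathcal A$ with pairwise distances above $\Delta/4$. Given $\eta>0$, let $U=\min\{\eta,\Delta/2\}$ and take any finite $(U/2)$-net $\mathcal A'$. Then $\dim_{U,\Delta}(\mathcal R;\mathcal A')=\infty$.

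Let $\mathcal A''\subseteq\mathcal A'$ be a maximal subset with pairwise distances above $\Delta/4$. Then $|\mathcal A''|\le N$, and every action is within $\Delta/2$ of $\mathcal A''$.

Take any algorithm and round its actions to $\mathcal A''$. By Proposition 3 with $t=2n$, there is an instance with $\mathcal C_{\pi^E}(r)\le U\le\eta$ on which the rounded action is bad with probability at least $1/(2N^2)$. Whenever it is bad, the original action has gap above $\Delta/2$. Hence $\mathcal E_n(\mathcal R,\eta)\ge\Delta/(4N^2)$ for all $n$ and all $\eta>0$. ∎

## 7 Discussion

In this section, we record two further consequences of Theorem 4.

**One policy for all rewards.** Lazzati et al. (2025) require their estimates to be accurate for all rewards at once, with high probability. The transfer inequality has a version of this kind, even for classes where Proposition 1 rules out such estimates.

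**Proposition 12.** *In the setting of Theorem 4, let $\widetilde\pi$ be the average of the outputs of CoTra on $\nu$ independent datasets of size $n$. With probability at least $1-\delta$, simultaneously for all $r\in\mathcal R$,*
$$\mathcal C^\Delta_{\widetilde\pi}(r)\le\frac{6k}\lambda\,\mathcal C^U_{\pi^E}(r)+2k\lambda+2\epsilon_n+\frac{k\ln(2/\delta)}\nu .$$

**Proof.** Let $\overline\pi:=\mathbb E\widehat\pi$ and $\Xi:=\mathbb E_{s\sim d_0}\sum_a\big(\widetilde\pi(a|s)-2\overline\pi(a|s)\big)_+$. For every $r$, we have $\mathcal C^\Delta_{\widetilde\pi}(r)\le2\,\mathbb E\,\mathcal C^\Delta_{\widehat\pi}(r)+\Xi$.

A variable $X\in[0,1]$ satisfies $\mathbb Ee^X\le e^{2\mathbb EX}$. By independence, $\mathbb E\exp\big(\nu(\widetilde\pi(a|s)-2\overline\pi(a|s))_+\big)\le2$ for all $s$ and $a$. Jensen's inequality then gives $\mathbb Ee^{\nu\Xi/k}\le2$. We conclude by Markov's inequality and Theorem 4. ∎

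**Longer horizons.** With known deterministic dynamics, a sequence of actions can be treated as one action, and our results apply with $k$ equal to the number of sequences.

With known stochastic dynamics and horizon $H$, the (non)compatibility of a policy is the expected sum of the gaps $V_h^*-Q_h^*\in[0,H]$ along its trajectory. Suppose that, at each stage, the class of these gaps has $(0,\Delta)$-dimension at most $d$. Suppose also that the expert can be queried at any state and answers with an optimal action. We can then learn the stages in order (Ross and Bagnell, 2010), running CoTra on $n$ states reached by the stages already learned. Summing Theorem 4 over the stages bounds the expected suboptimality by $H\Delta+H^2(k\lambda+\epsilon_n)$.

## 8 Related Work

**Feasible sets and compatibility.** The sample complexity of learning the rewards that make an expert optimal was first studied by Metelli et al. (2021). The graded notion, and its use through thresholds, are due to Lazzati et al. (2025). Their goal is to classify rewards in tabular and linear MDPs. They do not study which reward classes allow a good policy to be learned.

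**Learning from demonstrations with a reward class.** Syed and Schapire (2007) and Joshi et al. (2025) give guarantees that scale with $\log|\mathcal R|$. Chakraborty and Ma (2026) study learners that may return several responses. Zadimoghaddam and Roth (2012) consider a related value-based objective for revealed preferences.

Pour et al. (2026) characterize online mistake bounds with multiple correct answers. They derive batch bounds of order $1/\epsilon$ when their Littlestone-type dimension is finite. Theorem 8 shows that learnable classes need not admit that rate.

The closest work is Hanneke et al. (2026), on PAC learning with multiple correct answers under full-set, bandit and demonstration feedback. For nondegenerate classes, their notion of agnostic learnability from demonstrations requires a finite DS dimension for a certain collapsed class. With two actions, this condition fails for the classes of Theorems 8 and 9, to which Theorem 4 still applies. We have not compared our bounds at $\eta=0$ term by term with their quantitative estimates.

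**Techniques.** Definition 2 is related to the mutual VC dimension of Hu and Peale (2023), where two classes must shatter the same set. Lemma 5 adapts the disambiguation argument of Alon et al. (2021); see Gao et al. (2023) for larger alphabets, and Kerr and Li (2007) for the underlying notion of combinatorial independence. Combining a minimax theorem with the chain rule for information follows Russo and Van Roy (2016) and Lattimore and Szepesvári (2019). The output of CoTra is a form of online-to-batch conversion (Littlestone, 1989). The ingredients we believe to be new are Lemma 6 and its use with the unequal sample sizes $M_a$, which gives the exponent $1/k$.

## 9 Conclusion

We obtained a dimension that characterizes learnability from demonstrations for real-valued reward classes. For binary classes of dimension $d$, we showed that the worst-case minimax suboptimality is $\widetilde\Theta\big(\sqrt\eta+(d/n)^{1/k}\big)$, and that attaining it requires knowledge of $\eta$.

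**Limitations.** Our bounds match for fixed $k$ and up to logarithmic factors, and the constant in $\epsilon_n$ grows like $k^{k+2}$. The rate is a worst case over classes, so particular classes can be learned faster. The uniform guarantee of Proposition 12 costs an extra factor $1/\epsilon$ in demonstrations, which we have not shown to be necessary. CoTra solves linear programs of exponential size. For stochastic dynamics, we give only a sufficient condition, and it requires queries to the expert.

**Future Directions.** It would be interesting to determine the rate of each individual class, and to find when the dependence on $\eta$ is linear. Another question is whether the exponent can be tied to the number of good actions per state instead of $k$.
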